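# Resolution Limits of Kernel Stick-Breaking Processes

Claude

*Autonomous unpublished manuscript*

**Summary.** This article studies how much dependence on predictors a kernel stick-breaking process (KSBP) mixture of normal linear regressions can learn. The $p$ predictors are uniform on the unit cube and the kernel is Gaussian. For each $s>0$ we exhibit a mixture of two normal densities, with a mixing weight of Hölder smoothness $s$, that has the following properties. If the bandwidth is fixed or bounded away from zero, then the posterior contracts no faster than $(\log n)^{-s/2}$ for $p=1$ and $(\log n)^{-s/4}$ for $p\ge2$, up to a power of $\log\log n$. This holds for any laws of the stick lengths, the iid locations and the iid basis measures. Both exponents are attained with Gaussian locations and Gaussian atoms. If instead the locations lie on a fixed finite grid and $p\ge2$, then the posterior is inconsistent under every prior on the bandwidth.

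*Keywords:* Conditional density estimation; Convex caps; Lower bound; Nonparametric Bayes; Posterior contraction; Prior support.

## 1. Introduction

This article is concerned with the flexibility of the kernel stick-breaking process of Dunson and Park (2008). Given stick lengths $V_h$, locations $\Gamma_h$, basis measures $G_h^*$ and a kernel $K$, the process assigns to a predictor value $x$ the measure

$$G_x=\sum_{h=1}^\infty \pi_h(x)G_h^*,\qquad \pi_h(x)=U_h(x)\prod_{l<h}\{1-U_l(x)\},\qquad U_h(x)=V_hK(x,\Gamma_h).\tag{1}$$

Dunson and Park develop their theory for a known kernel. For computation they use a Gaussian kernel with a log-normal prior on its precision, and they draw the locations from a finite grid. Since (1) has infinitely many components and can multiply arbitrarily many kernels, it is not evident that either choice restricts what can be learned.

Earlier theory for such priors is mainly positive. Barrientos, Jara and Quintana (2012) give conditions under which dependent stick-breaking priors have large support. Pati, Dunson and Tokdar (2013) prove consistency for weights built from Gaussian processes. Closest to our setting, Norets and Pelenis (2014) prove consistency for a version of the KSBP with random kernel scales and locations. Norets and Pati (2017) obtain nearly minimax rates for finite mixtures with normalized kernel weights, using a prior that charges small bandwidths and all locations. We know of no earlier lower bound on the contraction rate of a KSBP.

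Logarithmic rates are known for squared exponential Gaussian process priors with a fixed length scale (van der Vaart and van Zanten, 2011). That analysis relies on the linear structure of the prior, which (1) lacks. In a KSBP, fine resolution comes from locations far outside the predictor space, because a Gaussian kernel has a large logarithmic gradient in its tails. Gradients of order $R=(\log n)^{1/2}$ are available to the posterior. With one predictor, they resolve features of width about $R^{-1}$. With two or more predictors, we show that convexity always leaves a direction in which only features of width about $R^{-1/2}$ are resolved. The contraction exponent therefore halves between $p=1$ and $p=2$, and then stays constant.

Section 2 gives approximation bounds that do not depend on the number of components. Section 3 determines the contraction exponents. Section 4 treats locations on a grid with an unrestricted bandwidth, and Section 5 discusses the results. Proofs are collected in the Appendix.

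## 2. Approximation by Kernel Stick-Breaking Mixtures

### 2.1 *Formulation*

Let $\mathcal X=[0,1]^p$ and $p^*=\min(p,2)$. Unless stated otherwise, $K(x,\Gamma)=\exp(-\psi\|x-\Gamma\|^2)$ with $\psi>0$. For $\theta=(\beta_0,\beta)\in\Re^{p+1}$, write $\mu_\theta(x)=\beta_0+\beta'x$. We study the density regression model of Dunson and Park,

$$f(y\mid x)=\sum_{h=1}^\infty\pi_h(x)\int N\{y;\mu_\theta(x),\tau^{-1}\}\,dG_h^*(\theta).\tag{2}$$

Put $\Lambda_m(x)=\sum_{h\le m}U_h(x)$. A *configuration* is any choice of $\psi,\tau>0$, $V_h\in(0,1)$, $\Gamma_h\in\Re^p$ and probability measures $G_h^*$ for which $\Lambda_\infty=\infty$ on $\mathcal X$. The weights then sum to one. Our loss is

$$d(f,f_0)=\int_{\mathcal X}\int|f(y\mid x)-f_0(y\mid x)|\,dy\,dx .$$

For $s>0$, let $C^s$ be the class of functions with bounded derivatives up to order $\lceil s\rceil-1$, those of highest order being Hölder with exponent $s-\lceil s\rceil+1$. Let $b=\max(24,16^{1/s})$ and $a_j=j^{-2}b^{-js}$. Put $[j]=2$ if $p\ge2$ and $j$ is even, and $[j]=1$ otherwise. All our lower bounds concern the conditional density

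$$f_s(y\mid x)=\{1-g(x)\}N(y;0,1)+g(x)N(y;1,1),\qquad g(x)=\frac12+\sum_{j=1}^\infty a_j\cos(b^jx_{[j]}).\tag{3}$$

The $j$th term of the series has $C^s$ norm $O(j^{-2})$, so $g\in C^s$. Also $|g-1/2|\le1/15$. Since $g(x)=\mathrm E(y\mid x)$, two-component mixtures of this form with a $C^s$ weight can be estimated at the usual regression rate $n^{-s/(2s+p)}$ (Stone, 1982).

We write $\mathcal E(x)=\int|f(y\mid x)-f_s(y\mid x)|\,dy$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

### 2.2 *Regularity Along Arcs*

Let $e_1,e_2$ be the first two coordinate vectors, $I=[-\rho,\rho]$ and $D=\{t\in\mathbb C:|t|\le3\rho\}$. An *arc* of half-width $\rho$ is a map $\gamma:I\to\mathcal X$ of the form

$$\gamma(t)=x+te_1+\varphi(t)e_2,$$

or of the same form with $e_1$ and $e_2$ exchanged. Here $\varphi$ is real on $I$, holomorphic near $D$, and satisfies

$$\varphi(0)=0,\qquad \max_D|\varphi'|\le2,\qquad \max_D|\varphi''|\le2\min_D|\varphi''|.$$

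For $p=1$ an arc is $\gamma(t)=x+t$. We will need only line segments and short pieces of circles.

The weights are *$k$-regular* on $\gamma$ if there are functions $w_h$, holomorphic near $D$ and zero for all but finitely many $h$, such that

$$\sum_h|w_h(t)|\le9\quad(t\in D),\qquad \sum_h|\pi_h\{\gamma(t)\}-w_h(t)|\le e^{-k}\quad(t\in I).$$

**Lemma 1.** Let $f$ have the form (2), with any measurable weights $\pi_h\ge0$ summing to one. Suppose the weights are $k$-regular on an arc of half-width $\rho$, for an integer $k\ge2$. With $B=132k^5/\rho$,

$$\frac1{2\rho}\int_I\mathcal E\{\gamma(t)\}\,dt\ \ge\ cB^{-s}(\log B)^{-2}-Ce^{-k},\tag{4}$$

where $c$ and $C$ depend only on $s$.

The lemma does not restrict $\tau$ or the $G_h^*$. In particular, steep regression lines cannot compensate for slowly varying weights. Regularity itself can be read off from three values of $\Lambda_m$.

**Lemma 2.** Let $v=e_1+ae_2$ or $v=e_2+ae_1$ with $|a|\le1$, and let $v=1$ if $p=1$. Suppose $\eta>0$, $\psi\eta^2\le1$ and $x\pm\eta v\in\mathcal X$. If, for some $m$ and some $M\ge1$,

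$$\Lambda_m(x)\ge k+1,\qquad \Lambda_m(x+\eta v)+\Lambda_m(x-\eta v)\le M,$$

then the weights (1) are $k$-regular on the segment $x+tv$ of half-width $\rho=\eta/(3e^4M)$.

### 2.3 *The Role of the Dimension*

Apart from a factor common to all sticks, $U_h$ is the exponential of an affine function, so thresholding it gives a half-space. This connects the KSBP with the following fact.

**Lemma 3.** Let $\mathcal K_0=[0,1]^2$, and obtain $\mathcal K_h$ from $\mathcal K_{h-1}$ by deleting an open half-plane. Let $t_h$ be the largest distance from a deleted point to the cutting line, with $t_h=0$ if nothing is deleted. Then $\sum t_h^{3/2}\le6$, where the sum is over those $h$ for which $\mathcal K_h$ has nonempty interior.

The exponent reflects the parabolic shape of convex caps, familiar from Bárány and Larman (1988). It is the source of the square root in part (b) below.

**Theorem 1.** There are $c,R_0>0$, depending only on $s$, $p$ and, in part (b), $\bar\psi$, such that the following hold for $R\ge R_0$ and every configuration with $2\psi\sup_h\|\Gamma_h\|\le R$.

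(a) If $\psi\le R$, then $d(f,f_s)\ge cR^{-s}(\log R)^{-6s-2}$.

(b) If $p\ge2$ and $\psi\le\bar\psi$, then $d(f,f_s)\ge cR^{-s/2}(\log R)^{-6s-2}$.

Lemma 5 will show that for fixed $\psi$ the power of $R$ is exact in (a) when $p=1$, and in (b) for every $p\ge2$.

**Corollary 1.** Fix $\bar\psi<\infty$. The infimum of $d(f,f_s)$ over configurations with $\psi\le\bar\psi$ is positive in each of the following cases:

(a) the kernel is Gaussian and the locations lie in a fixed bounded set;

(b) the kernel is $\exp(-\psi\|x-\Gamma\|)$, the locations are unrestricted, and $s<1$.

In these cases a neighborhood of $f_s$ has posterior probability zero for every data set. The kernel in (b) is the one with which Dunson and Park first illustrate predictor dependence.

## 3. Posterior Contraction

### 3.1 *Lower Bound*

We call $\Pi$ a *KSBP prior* if it has the following three mutually independent components:

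- a sequence $(V_h)$ with any law on $(0,1)^\infty$ under which $\sum_hV_h=\infty$ almost surely;
- locations $\Gamma_h$ that are iid from any law $H$ on $\Re^p$;
- a triple $(\psi,\tau,\mathcal Q)$ with any law, where $\mathcal Q$ is a distribution on probability measures.

Given these components, the $G_h^*$ are iid from $\mathcal Q$. Divergence of $\sum_hV_h$ is necessary for the weights to sum to one. It is also sufficient almost surely, by (11) in the Appendix. The definition covers all admissible $\mathrm{beta}(a_h,b_h)$ sticks, and Dirichlet process basis measures with hyperpriors.

The data $\mathcal D_n$ are $n$ iid pairs $(x_i,y_i)$ with $x_i$ uniform on $\mathcal X$. The next lemma is a form of a standard device (Barron, Schervish and Wasserman, 1999; Castillo, 2008).

**Lemma 4.** Let $\Pi$ be a KSBP prior and let the true density be $f_s$. If $\Pi(\mathcal F_n)\le e^{-n^2}$ for all large $n$, then $\Pi(\mathcal F_n\mid\mathcal D_n)\to0$ almost surely.

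Define

$$r_n=(\log n)^{-s/(2p^*)}=\begin{cases}(\log n)^{-s/2},&p=1,\\(\log n)^{-s/4},&p\ge2.\end{cases}$$

**Theorem 2.** Let $\Pi$ be a KSBP prior under which $\psi\le\bar\psi$ for a constant $\bar\psi$, and let the true density be $f_s$. For some $c>0$,

$$\Pi\{d(f,f_s)\le c\,r_n(\log\log n)^{-6s-2}\mid\mathcal D_n\}\to0\quad\text{almost surely.}$$

### 3.2 *Attainment*

For the upper bound we allow any finite mixture of regressions

$$f_0(y\mid x)=\sum_{j=1}^Jg_j(x)N\{y;\mu_{\theta_j}(x),\tau_0^{-1}\},\tag{5}$$

where the $g_j\in C^s(\mathcal X)$ are strictly positive and sum to one. This includes (3).

**Lemma 5.** Fix $\psi$ and $g_1,\dots,g_J$, and put $\epsilon=R^{-s/p^*}$. For all large $R$ there are $N\le e^{CR^2}$ sticks with $V_h\in(0,1/2]$ and $\|\Gamma_h\|\le CR$, and labels $j_h\in\{1,\dots,J\}$, such that on $\mathcal X$ the totals $W_j=\sum_{h\le N:\,j_h=j}\pi_h$ satisfy

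$$|W_j-g_j|\le C\epsilon,\qquad 1-\sum_jW_j\le\epsilon^2.$$

For $p=1$ the construction puts all sticks at one distant location and encodes the $g_j$ in the order of the labels. For $p\ge2$ it imitates normalized kernel weights, in which the order plays almost no part. Theorem 1(b) shows that no use of the order can improve the exponent.

**Theorem 3.** Fix $\psi$. Let $V_h\sim\mathrm{beta}(1,\lambda)$, $\Gamma_h\sim H$, $G_h^*=\delta_{\Theta_h}$ with $\Theta_h\sim G_0$, and $\tau\sim\mathrm{gamma}(a_\tau,b_\tau)$, all independent, where $H$ and $G_0$ are nondegenerate Gaussian laws. If the true density is (5), then for some $C$,

$$\Pi\{d(f,f_0)>Cr_n\mid\mathcal D_n\}\to0\quad\text{in probability.}$$

This prior does not depend on $s$. At $f_s$, Theorems 2 and 3 together show that its posterior concentrates on

$$c\,r_n(\log\log n)^{-6s-2}\le d(f,f_s)\le Cr_n .$$

## 4. Locations on a Grid

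We now remove the bound on $\psi$ and confine the locations to a fixed finite set $\{\Gamma_1^*,\dots,\Gamma_T^*\}$. Dunson and Park use this choice to update the locations by Gibbs steps.

**Theorem 4.**

(a) If $p\ge2$, then the infimum of $d(f,f_s)$ over all configurations with locations in the grid, and with any $\psi>0$, is positive.

(b) Let $p=1$, let $\Pi$ be a KSBP prior with $H$ supported on the grid, and let the true density be $f_s$. For some $c>0$,

$$\Pi\{d(f,f_s)\le c(\log n)^{-s}(\log\log n)^{-6s-2}\mid\mathcal D_n\}\to0\quad\text{almost surely.}$$

Part (a) holds because the two ends of the bandwidth range fail for different reasons. Wide kernels give weights that are too smooth in every direction. Narrow kernels give weights that are nearly constant along circles about the grid points. Part (b) covers the prior in the simulation study of Dunson and Park, and part (a) covers every fixed-grid version of their two-predictor model.

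## 5. Discussion

For a Gaussian kernel with a known bandwidth, the best contraction exponent of a KSBP over the class (5) is now determined. A simple Gaussian location law attains it, and no choice of stick lengths, location law or basis measures improves it. A prior on the bandwidth does not by itself remove the difficulty. A polynomial rate at $f_s$ requires both an unbounded prior for $\psi$ and a location law with infinite support, unless the prior changes with $n$.

Several limitations remain. Theorems 2 and 3 differ by a power of $\log\log n$, and we have not shown that Theorem 4(b) is sharp. The lower bounds concern the posterior distribution. They need not apply to the posterior mean, which is an average over configurations. Compactly supported kernels are not covered. Finally, these are asymptotic worst-case results, and they do not assess the fit to any particular data set.

## Appendix

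We repeatedly use a coupled form of the Bernoulli augmentation of Dunson and Park. Let $Z_h$ be iid uniform on $(0,1)$, and say that stick $h$ *fires* at $x$ if $Z_h<U_h(x)$. Then $\pi_h(x)$ is the probability that $h$ is the first stick to fire at $x$.

### Proof of Lemma 1.

Write $\langle\cdot\rangle$ for the average over $I$, and regard $\pi_h$, $\mu_\theta$, $g$ and $\mathcal E$ as functions of $t$ through $\gamma$.

*Step 1: polynomial weights.* Let $P_h$ be the Taylor polynomial of $w_h$ at $0$ of degree $k-1$. Cauchy's formula gives $\sum_h|w_h^{(r)}(0)|/r!\le9(3\rho)^{-r}$. Hence

$$\sum_h|\pi_h-P_h|\le15e^{-k}\quad\text{on }I.\tag{6}$$

For a polynomial $P$ of degree less than $k$, expansion in Legendre polynomials gives $\max_I|P|^2\le k^2\langle|P|^2\rangle$, and therefore $\max_I|P|\le k^2\langle|P|\rangle$. Consequently,

$$\langle|P|\rangle\le2\langle|P|1_{I\setminus J}\rangle\quad\text{whenever }J\subset I,\ |J|\le\rho/k^2.\tag{7}$$

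*Step 2: steep lines have little mass.* Let $J_\theta=\{t\in I:|\mu_\theta(t)|\le k\}$ and $S=\{\theta:|J_\theta|\le\rho/k^2\}$. A normal law with mean outside $[-k,k]$ gives mass at least $1/2$ to $\{|y|>k\}$. Under $f_s$ this set has mass at most $Ce^{-k}$. Apply (6), then (7) with $J=J_\theta$, and then (6) again, to obtain

$$\Big\langle\sum_h\pi_hG_h^*(S)\Big\rangle\le45e^{-k}+2\Big\langle\sum_h\pi_hG_h^*\{\theta:|\mu_\theta|>k\}\Big\rangle\le Ce^{-k}+4\langle\mathcal E\rangle.\tag{8}$$

*Step 3: the other lines have bounded slope.* If $\theta\notin S$, the closed set $J_\theta$ contains three points with consecutive gaps of at least $\rho/(2k^2)$. By the mean value theorem, $|\mu_\theta'|\le4k^3/\rho$ at some point of $I$, and $|\mu_\theta''|\le16k^5/\rho^2$ at some point of $I$. Since $\mu_\theta''$ is a constant multiple of $\varphi''$, we have $|\mu_\theta''|\le32k^5/\rho^2$ throughout $D$. Therefore $|\mu_\theta'|\le B$ on $D$.

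*Step 4: a holomorphic approximation to $g$.* The characteristic function of $f_s(\cdot\mid x)$ at $1$ is $e^{-1/2}\{1+(e^{\mathrm i}-1)g(x)\}$. Define

$$A(t)=\frac1{e^{\mathrm i}-1}\Big\{e^{1/2-1/(2\tau)}\sum_hw_h(t)\int_{S^c}e^{\mathrm i\mu_\theta(t)}\,dG_h^*(\theta)-1\Big\}.$$

The characteristic functions of $f$ and $f_s$ differ by at most $\mathcal E$. Regularity and (8) thus give

$$\langle|g-A|\rangle\le C(\langle\mathcal E\rangle+e^{-k}).\tag{9}$$

By Step 3, $A$ is holomorphic inside $D$, and $|A(t)|\le Ce^{Br}$ when $t$ is within distance $r\le\rho$ of $I$.

*Step 5: isolating one frequency.* Let $j$ be the least index such that $2b^{j-1}\ge B$ and $[j]$ is the coordinate that parametrizes $\gamma$. Then $b^j\le CB$, so $a_j\ge cB^{-s}(\log B)^{-2}$. Put $\omega=b^j$ and $\Omega=2b^{j-1}$. Along the arc,

$$g(t)=g_-(t)+a_j\cos(\omega t+\alpha)+g_+(t),$$

where $\alpha$ is a phase, $g_-$ contains the constant and the terms before $j$, and $|g_+|\le a_j/15$ on $I$. Each coordinate of $\gamma$ is $2$-Lipschitz on $D$, so $|g_-|\le e^{\Omega r}$ within distance $r\le\rho$ of $I$. Cauchy's estimate with $r=k/\Omega\le\rho$ shows that $F=A-g_-$ satisfies $|F^{(k)}|\le C(e\Omega)^k$ on $I$.

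Define $\nabla F(t)=\{F(t)-F(t+\pi/\omega)\}/2$. This operator fixes $\cos(\omega t+\alpha)$, and $\nabla^k$ is a combination of translates whose coefficients have absolute sum one. Since $k\pi/\omega\le\rho$ and $b\ge\pi e^2$,

$$|\nabla^kF|\le C(e\pi/b)^k\le Ce^{-k}\quad\text{on }[-\rho,0].$$

Apply $\nabla^k$ to the identity $a_j\cos(\omega t+\alpha)=(g-A)+F-g_+$ and integrate absolute values over $[-\rho,0]$. As $\int_{-\rho}^0|\cos(\omega t+\alpha)|\,dt\ge\rho/4$, we obtain

$$a_j/4\le2\langle|g-A|\rangle+Ce^{-k}+a_j/15 .$$

Together with (9), this proves (4). ∎

### Proof of Lemma 2.

Write $u_h(t)=U_h(x+tv)=u_h(0)\exp(\alpha_ht-\zeta t^2)$, where $\zeta=\psi\|v\|^2$ and so $\zeta\eta^2\le2$. For complex $|t|\le\eta$, convexity gives

$$|u_h(t)-u_h(0)|\le u_h(0)\big(e^{|\alpha_h||t|+\zeta|t|^2}-1\big)\le\frac{|t|}\eta\,e^4\{u_h(\eta)+u_h(-\eta)\}.$$

Hence $\sum_{h\le m}|u_h(t)-u_h(0)|\le1$ on $D$. Take $w_h=u_h\prod_{l<h}(1-u_l)$ for $h\le m$, and $w_h=0$ otherwise. Since $|u_h|+|1-u_h|\ge1$, induction on $m$ gives

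$$\sum_h|w_h|\le\prod_{h\le m}(|u_h|+|1-u_h|)\le\prod_{h\le m}\{1+2|u_h(t)-u_h(0)|\}\le e^2<9 .$$

For $t\in I$, the omitted weights total at most $\exp\{-\Lambda_m(x+tv)\}\le e^{-k}$. ∎

### Proof of Lemma 3.

Consider a cut of depth $t>0$ that leaves a set with nonempty interior. Let $w$ be the length of its chord, $A$ the area removed and $\Delta$ the decrease in perimeter. The closure of the removed cap contains a triangle of base $w$ and height $t$. Thus

$$A\ge\frac{wt}2,\qquad\Delta\ge(w^2+4t^2)^{1/2}-w\ge\frac{2t^2}{w+t}.$$

If $t\le w$, then $t^3\le2A\Delta\le(A+\Delta)^2$. If $t>w$, then $t\le\Delta$, and also $t\le\sqrt2$. In both cases $t^{3/2}\le A+2^{1/4}\Delta$. The areas sum to at most $1$ and the decreases in perimeter to at most $4$. ∎

### Proof of Theorem 1.

Take $k=\lceil(s+1)\log R\rceil$.

(a) On $\mathcal X$ we have $|\partial\log U_h/\partial x_1|\le3R$. Let $\eta=1/R$ and $x_1\in[\eta,1-\eta]$, and let $m$ be the first index with $\Lambda_m(x)\ge k+1$. Then $\Lambda_m(x)\le k+2$, so Lemma 2 applies with $v=e_1$ and $M=2e^3(k+2)$. In Lemma 1, $B$ is then of order $Rk^6$, and the term $Ce^{-k}$ is negligible. Integrating (4) over such $x$ proves the claim.

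(b) Fix $x_3,\dots,x_p$. It suffices to bound the integral of $\mathcal E$ over the resulting unit square, with constants independent of these coordinates. Put

$$L=100(k+1),\qquad M=2+10e^{p\bar\psi}L,\qquad \widetilde U_h(x)=L^{-1}e^{\psi(\|x\|^2-p)}U_h(x).$$

Then $e^{-p\bar\psi}U_h/L\le\widetilde U_h\le U_h/L$. On the square, $\log\widetilde U_h$ is affine, with a gradient $\xi_h$ of norm at most $R$.

Let $h(x)$ be the first $h$ with $Z_h<\widetilde U_h(x)$. The sets $\mathcal K_h=\{x:h(x)>h\}$ arise by successive half-plane cuts, and the cells $\mathcal C_h=\{x:h(x)=h\}$ are convex and disjoint. Call $x$ *good* if $h(x)<\infty$ and $k+1\le\Lambda_{h(x)}(x)\le M/2$. For each $x$,

$$\Pr\{\Lambda_{h(x)}(x)<k+1\}\le\frac{k+1}L=\frac1{100},\qquad \Pr\{\Lambda_{h(x)}(x)>M/2\}\le\exp\Big\{-\frac{M/2-1}{e^{p\bar\psi}L}\Big\}<\frac1{100}.$$

By Markov's inequality, the points that are not good have area at most $1/10$ with probability at least $4/5$.

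Let $\mathcal B_h$ be the event that $\mathcal K_{h-1}$ has nonempty interior and $\mathcal C_h\ne\emptyset$. On $\mathcal B_h$ define

$$t_h=\frac{\log\max_{\mathcal K_{h-1}}\widetilde U_h-\log Z_h}{\|\xi_h\|},\qquad \delta_h=\min(t_h,\sqrt2),$$

with $t_h=\infty$ if $\xi_h=0$. Off $\mathcal B_h$ put $\delta_h=0$. At most one cut destroys the interior, so Lemma 3 gives $\sum_h\delta_h^{3/2}\le6+2^{3/4}<8$.

Given $Z_1,\dots,Z_{h-1}$ and $\mathcal B_h$, the numerator of $t_h$ is standard exponential. Hence $\mathrm E\delta_h^{3/2}\ge e^{-1}R^{-3/2}\Pr(\mathcal B_h)$. Since $\delta_h\le R^{-1}1_{\mathcal B_h}+R^{1/2}\delta_h^{3/2}$, it follows that

$$\mathrm E\sum_h\delta_h\le(e+1)R^{1/2}\,\mathrm E\sum_h\delta_h^{3/2}\le32R^{1/2}.\tag{10}$$

We may therefore fix $(Z_h)$ so that the good points have area at least $9/10$ and $\sum_h\delta_h\le64R^{1/2}$.

Choose $v_h\perp\xi_h$ of the form required in Lemma 2, and let $\eta=R^{-1/2}/2000$. A cell of positive area lies in a strip of width $\delta_h$ parallel to $v_h$. By convexity, the points $x\in\mathcal C_h$ for which one of $x\pm\eta v_h$ leaves $\mathcal C_h$ have area at most $2\sqrt2\,\eta\delta_h$. These areas sum to less than $1/10$.

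Let $\mathcal A_h$ be the set of $x$ such that $x$, $x+\eta v_h$ and $x-\eta v_h$ are all good points of $\mathcal C_h$. Translations preserve area and the cells are disjoint, so

$$\sum_h|\mathcal A_h|\ge\frac9{10}-\frac1{10}-\frac2{10}>\frac12 .$$

For $x\in\mathcal A_h$, Lemma 2 applies with $m=h$ and $v=v_h$. Thus (4) holds with $B$ of order $R^{1/2}k^6$. Moreover $\mathcal A_h+tv_h\subset\mathcal C_h$ for $|t|\le\rho$. Hence

$$\int_{[0,1]^2}\mathcal E\ \ge\ \sum_h\int_{\mathcal A_h}\frac1{2\rho}\int_I\mathcal E(x+tv_h)\,dt\,dx\ \ge\ cR^{-s/2}(\log R)^{-6s-2}.\qquad∎$$

### Proof of Corollary 1.

Part (a) is Theorem 1(a) with a fixed large $R$.

For (b), the ratio $U_h(x')/U_h(x)$ lies between $e^{-\bar\psi\|x-x'\|}$ and $e^{\bar\psi\|x-x'\|}$. The first stick to fire at either point therefore fires at both with probability at least $e^{-\bar\psi\|x-x'\|}$. It follows that

$$\sum_h|\pi_h(x)-\pi_h(x')|\le2\bar\psi\|x-x'\|.$$

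On a segment $x+te_1$ of half-width $\rho=e^{-k}/(4\bar\psi)$, take the constants $w_h=\pi_h(x)$, omitting a tail of mass at most $e^{-k}/2$. This shows $k$-regularity. The right side of (4) is at least $ck^{-5s-2}e^{-sk}-Ce^{-k}$, which is positive for a large fixed $k$ because $s<1$. Integrating over $x$ completes the proof. ∎

### Proof of Lemma 4.

The first term of (2) shows that every configuration satisfies $f(y\mid x)\ge A^{-1}e^{-Ay^2}$ for all $x$ and $y$, for some finite $A$. Fix an $A$ for which this holds with prior probability at least $1/2$. Since $f_s\le1$, the strong law gives, almost surely for all large $n$,

$$\int\prod_{i=1}^n\frac{f(y_i\mid x_i)}{f_s(y_i\mid x_i)}\,d\Pi\ \ge\ \frac12A^{-n}\exp\Big(-A\sum_iy_i^2\Big)\ \ge\ e^{-Cn}.$$

The same integral over $\mathcal F_n$ has expectation at most $e^{-n^2}$. By Markov's inequality and the Borel–Cantelli lemma, it is eventually at most $e^{-n^2/2}$. ∎

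### Proof of Theorem 2.

Let $N$ be the first index with $\sum_{h\le N}V_h\ge n^3$, and put $\kappa_h=\min_{x\in\mathcal X}\exp(-\bar\psi\|x-\Gamma_h\|^2)$. The $\kappa_h$ are iid in $(0,1]$ and independent of $(V_h)$. Conditioning on $(V_h)$ and using $e^{-u}\le1-u/2$ on $[0,1]$, we get

$$\Pi\Big(\sum_{h\le N}V_h\kappa_h<\log n\Big)\le n\exp(-n^3\,\mathrm E\kappa_1/2).\tag{11}$$

By Lemma 4 we may disregard this event. Then $\Lambda_N\ge\log n$ on $\mathcal X$.

Let $R=(80\bar\psi\log n)^{1/2}$, and call a stick *remote* if $2\psi\|\Gamma_h\|>R$. For large $n$ a remote stick has $\|\Gamma_h\|\ge2\sqrt p$, so that on $\mathcal X$

$$K(x,\Gamma_h)\le\exp(-\psi\|\Gamma_h\|^2/4)\le\exp\{-R^2/(16\bar\psi)\}=n^{-5}.$$

Form a new configuration, with density $\tilde f$, by deleting the remote sticks among the first $N$ and setting $V_h=1/2$, $\Gamma_h=0$ for $h>N$. At any $x$, the two configurations select the same stick unless a deleted stick fires or none of the first $N$ fires. These events have total probability at most $(n^3+1)n^{-5}+n^{-1}\le2/n$. Hence $d(f,\tilde f)\le4/n$. Now apply Theorem 1 to $\tilde f$, using part (a) if $p=1$ and part (b) if $p\ge2$. ∎

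### Proof of Lemma 5.

We first correct the bias of a smoothing operator by iteration, in the spirit of Kruijer, Rousseau and van der Vaart (2010). Positive $C^s$ functions $\phi_1,\dots,\phi_J$ that sum to one on a cube can be extended to $C^s$ functions on the whole space that sum to one and are bounded away from zero. To do so, extend their logarithms, exponentiate and normalize.

For a random vector $Y$ with all moments finite, let $\mathcal T\phi(u)=\mathrm E\phi(u+\sigma Y)$. With $r=\lceil s\rceil$, put $\tilde\phi_j=\sum_{l<r}(1-\mathcal T)^l\phi_j$. Then $\phi_j-\mathcal T\tilde\phi_j=(1-\mathcal T)^r\phi_j$. Up to sign, this is the expectation of an $r$-fold difference of $\phi_j$ whose steps are independent copies of $\sigma Y$. Therefore

$$\|\mathcal T\tilde\phi_j-\phi_j\|_\infty\le C\sigma^s.\tag{12}$$

The $\tilde\phi_j$ sum to one, have bounded $C^s$ norms, and satisfy $\|\tilde\phi_j-\phi_j\|_\infty\le C\sigma^{\min(s,1)}$. In particular they are positive for small $\sigma$.

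*The case $p\ge2$.* Take $\phi_j=g_j$, $\sigma=R^{-1/2}$ and $Y$ standard normal. Let $\nu_j$ be the measure with density $\tilde\phi_j(\xi/R)N(\xi;0,RI_p)$. Completing the square and using (12),

$$\int e^{\xi'x}\,d\nu_j(\xi)=e^{R\|x\|^2/2}\,\mathcal T\tilde\phi_j(x)=e^{R\|x\|^2/2}\{g_j(x)+O(\epsilon)\}$$

uniformly on $\mathcal X$. Restricting $\nu_j$ to $[-R,2R]^p$ changes the term in braces by at most $2pe^{-R/2}$. Divide this cube into subcubes of side at most $\epsilon$, and move the mass of each subcube to its center. This multiplies the integral by $1+O(\epsilon)$. Over all $j$ we obtain $m\le R^C$ atoms $\xi_h$, with masses $z_h\in(0,1]$ and labels $j_h$.

Put $\Gamma_h=\xi_h/(2\psi)$ and $V_h=\kappa z_he^{\psi\|\Gamma_h\|^2}$, where $\kappa=e^{-C_1R^2}$ and $C_1$ is large enough that $V_h\le1/2$. Then

$$\sum_{h\le m:\,j_h=j}U_h(x)=\kappa e^{(R/2-\psi)\|x\|^2}\{g_j(x)+O(\epsilon)\}.$$

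Thus $\kappa/2\le\Lambda_m\le\epsilon$ for large $R$. Within this block of $m$ sticks, $\pi_h=U_h\{1+O(\epsilon)\}$, so label $j$ receives a fraction $g_j+O(\epsilon)$ of the weight of the block. Repeat the block $\lceil2R/\kappa\rceil$ times. The fractions are the same in every copy, and the unallocated weight is at most $e^{-R}\le\epsilon^2$.

*The case $p=1$.* Give every stick $V_h=1/2$ and $\Gamma_h=R/(2\psi)$. Then $U_h(x)$ equals

$$U=u_0e^{Rz(x)},\qquad u_0=\tfrac12e^{-R^2/(4\psi)},\qquad z(x)=x-\psi x^2/R,$$

and $u_0\le U\le e^{-cR^2}$ for large $R$. The functions $\phi_j=g_j\circ z^{-1}$ on $[0,1-\psi/R]$, and their extensions, have $C^s$ norms and positive lower bounds that are uniform in large $R$. Take $\sigma=1/R$ and $Y=-\log\zeta$, with $\zeta$ standard exponential. Define $\vartheta_{hj}=\tilde\phi_j\{-R^{-1}\log(u_0h)\}$.

The weights $\pi_h=U(1-U)^{h-1}$ form the law of $h^*=\lceil\zeta/\{-\log(1-U)\}\rceil$, and $|Uh^*-\zeta|\le U(\zeta+1)$. Outside the event $\{\zeta<U^{1/2}\}$, which has probability at most $U^{1/2}$, we have $|\log(Uh^*/\zeta)|\le CU^{1/2}$. Hence, by (12),

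$$\sum_h\pi_h\vartheta_{hj}=\mathrm E\,\tilde\phi_j\{z(x)-R^{-1}\log(Uh^*)\}=\mathcal T\tilde\phi_j\{z(x)\}+O(U^{\min(s,1)/2})=g_j(x)+O(\epsilon).$$

It remains to round the $\vartheta_{hj}$ to labels. Let $\Delta_{mj}=\sum_{h\le m}\{\vartheta_{hj}-1(j_h=j)\}$, and choose $j_m$ to maximize $\Delta_{m-1,j}+\vartheta_{mj}$. These $J$ numbers sum to one, so their maximum is positive. By induction $\Delta_{mj}\ge-1$. Since $\sum_j\Delta_{mj}=0$, we get $|\Delta_{mj}|\le J$. The $\pi_h$ are decreasing, so summation by parts bounds the rounding error by $JU$. Finally, stopping at $N=\lceil R/u_0\rceil$ omits weight at most $e^{-R}\le\epsilon^2$. ∎

### Proof of Theorem 3.

We use Theorem 2.1 of Ghosal and van der Vaart (2001), which Norets and Pati (2017, Theorem 2.1) restate for conditional densities. The case we need is as follows. Let $\delta_n\to0$ and $n\delta_n^2\to\infty$. Suppose that

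$$\Pi\{\mathrm E_0\log(f_0/f)<\delta_n^2,\ \mathrm E_0\log^2(f_0/f)<\delta_n^2\}\ge e^{-n\delta_n^2},\tag{13}$$

where $\mathrm E_0$ is expectation under the true law of $(x,y)$. Suppose also that there are sets $\mathcal F_n$ with $\Pi(\mathcal F_n^c)\le e^{-5n\delta_n^2}$ whose $\delta_n$-covering numbers for $d$ are at most $e^{Cn\delta_n^2}$. Then $\Pi\{d(f,f_0)>C'\delta_n\mid\mathcal D_n\}\to0$ in probability for some $C'$.

*Prior mass.* Apply Lemma 5 with $R=c(\log n)^{1/2}$, where $c$ is so small that $N\le n^{1/2}$. Then $\epsilon$ is a constant multiple of $r_n$. Consider the event that $|\tau-\tau_0|\le1/n$ and that, for every $h\le N$, $V_h$ and $\Gamma_h$ are within $1/n$ of the constructed values and $\|\Theta_h-\theta_{j_h}\|\le1/n$. Its prior probability is at least $\exp(-Cn^{1/2}\log n)$.

On this event the totals $W_j$ change by $O(N/n)=o(\epsilon^2)$. Using the changed totals, put $f_1=\sum_jW_jN(y;\mu_{\theta_j},\tau_0^{-1})$. Then

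$$f\ge f_1e^{-C(1+y^2)/n},\qquad f_1/f_0=1+O(\epsilon),\qquad\int f_1\,dy=1-O(\epsilon^2).$$

Since $\log(f_0/f_1)\le1-f_1/f_0+C\epsilon^2$, we obtain $\mathrm E_0\log(f_0/f)\le C\epsilon^2$. The positive part of $\log(f_0/f)$ is at most $C\epsilon+C(1+y^2)/n$. The second moment of its negative part is at most $4\iint(f^{1/2}-f_0^{1/2})^2\le4\mathrm E_0\log(f_0/f)$. Hence (13) holds for large $n$ with $\delta_n=Cr_n$.

*Sieve.* Put $U_h^-=\min_{\mathcal X}U_h\ge V_h\exp(-2\psi\|\Gamma_h\|^2-2\psi p)$. For small $\alpha>0$ we have $\mathrm E(U_1^-)^{-\alpha}<\infty$. Thus $\mathrm E\exp(-n^{1/2}U_1^-)\le n^{-\alpha/4}$ for large $n$. Let $m=\lceil24n\delta_n^2/(\alpha\log n)\rceil$, and define $\mathcal F_n$ by

$$\sum_{h\le m}U_h^-\ge\log n,\qquad\max_{h\le m}\max(\|\Gamma_h\|,\|\Theta_h\|)\le n,\qquad e^{-n}\le\tau\le n^2 .$$

By Markov's inequality, the first condition fails with probability at most $\exp(n^{1/2}\log n-6n\delta_n^2)$. The others fail with probability at most $e^{-cn}$. So $\Pi(\mathcal F_n^c)\le e^{-5n\delta_n^2}$ for large $n$.

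On $\mathcal F_n$ the sticks after $m$ have total weight at most $1/n$. The sum of the first $m$ terms of (2) depends on the $O(m)$ coordinates of $V_h$, $\Gamma_h$, $\Theta_h$ and $\log\tau$. Each coordinate ranges over an interval of length $O(n)$, and the sum is $Cn$-Lipschitz in each for the distance $d$. A mesh of width $n^{-3}$ therefore partitions $\mathcal F_n$ into at most $n^{Cm}\le e^{C'n\delta_n^2}$ sets of diameter $O(1/n)$. ∎

### Proof of Theorem 4.

(a) For any fixed $\psi_0$, Corollary 1(a) covers $\psi\le\psi_0$. We treat $\psi>\psi_0$ by choosing constants $\kappa,r_0,\rho,k,\psi_0$ in that order. They will depend only on $s$ and the grid.

Let $q_i(x)=\|x-\Gamma_i^*\|^2$ and

$$\ell_i(m)=\psi^{-1}\log\sum_{h\le m:\,\Gamma_h=\Gamma_i^*}V_h ,$$

which is nondecreasing in $m$ and may equal $-\infty$. Location $i$ contributes $\exp[\psi\{\ell_i(m)-q_i(x)\}]$ to $\Lambda_m(x)$. Let $m(x)$ be the first $m$ at which $\ell_i(m)\ge q_i(x)+\kappa$ for some $i$, and call that index $i(x)$. If $\psi\kappa\ge\log2$, then $\ell_j\{m(x)\}\le q_j(x)+2\kappa$ for every $j$, because $V_h<1$.

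Call $x$ *tied* if $\ell_j\{m(x)\}\ge q_j(x)-2\kappa$ for some $j\ne i=i(x)$. In that case $(q_i(x),q_j(x))$ is within $2\kappa$, in the maximum norm, of the chain $\{(\ell_i(m),\ell_j(m)):m\ge1\}$. The chain is monotone. Between two points of its $2\kappa$-neighborhood, one coordinate therefore cannot increase by more than $4\kappa$ while the other decreases by more than $4\kappa$. So the neighborhood meets each line of slope $-1$ in a set of length $O(\kappa)$, and its area within the bounded range of $(q_i,q_j)$ is $O(\kappa)$.

The map $(q_i,q_j)$ has rank two off the line through $\Gamma_i^*$ and $\Gamma_j^*$, and this line is a null set because $p\ge2$. The image of the uniform law on $\mathcal X$ under this map is thus absolutely continuous. As there are finitely many pairs $(i,j)$, we can choose $\kappa$ so that the tied points have volume at most $1/4$ for every configuration with $\psi\kappa\ge\log 2$.

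Discard also the points within $r_0$ of the boundary of $\mathcal X$, and those whose first two coordinates are within distance $r_0$ of the first two coordinates of a grid point. For small $r_0$, the remaining set $\mathcal A$ has volume at least $1/2$.

For $x\in\mathcal A$, consider the circle obtained by rotating the first two coordinates of $x$ about those of $\Gamma^*_{i(x)}$. Its radius $r$ lies between $r_0$ and a constant, and $q_{i(x)}$ is constant on it. Near $x$ it is a graph over one of the two coordinates, with

$$\varphi(t)=\pm\big[\{r^2-(u+t)^2\}^{1/2}-(r^2-u^2)^{1/2}\big],\qquad|u|\le r/\sqrt2 .$$

Here $|\varphi'(0)|\le1$ and $\varphi''(0)\ne0$. By compactness there is a $\rho>0$, independent of $x$, for which this graph is an arc $\gamma$ of half-width $\rho$ and $|q_j\{\gamma(t)\}-q_j(x)|\le\kappa$ for all $j$ and all $t\in I$.

Along this arc, the sticks $h\le m(x)$ at location $i(x)$ have constant $U_h$, with sum at least $e^{\psi\kappa}$. The other sticks $h\le m(x)$ have $\sum U_h\le Te^{-\psi\kappa}$, because $x$ is not tied. Let $w_h$ be the constant weights obtained by keeping only the first group. The coupling gives

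$$\sum_h|\pi_h\{\gamma(t)\}-w_h|\le2Te^{-\psi\kappa}+2\exp(-e^{\psi\kappa}).$$

Choose $k$ so that the right side of (4) is positive. Then choose $\psi_0\ge\kappa^{-1}\log2$ so that the last display is at most $e^{-k}$ for $\psi>\psi_0$. Lemma 1 gives $\int_I\mathcal E\{\gamma(t)\}\,dt\ge c$ for every $x\in\mathcal A$.

Extend $\mathcal E$ by zero outside $\mathcal X$, and let $O_{i,\alpha}$ denote the rotation about $\Gamma_i^*$ through angle $\alpha$ in the first two coordinates. We have shown that

$$\sum_{i=1}^T\int_{-\pi}^\pi\mathcal E(O_{i,\alpha}x)\,d\alpha\ge c\qquad(x\in\mathcal A).$$

Rotations preserve volume, so integrating over $\mathcal A$ gives $2\pi T\,d(f,f_s)\ge c/2$.

(b) Choose a closed interval $\mathcal X'\subset\mathcal X$ of positive length at distance $r_0>0$ from the grid. If $\psi\le3r_0^{-2}\log n$, Theorem 1(a) with $R=C\log n$ gives the required bound on $d(f,f_s)$.

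If $\psi>3r_0^{-2}\log n$, then $\pi_h\le n^{-3}$ on $\mathcal X'$ for every $h$. Condition on everything except the $G_h^*$, and let $\bar f$ be the conditional mean of $f$. It has the form (2) with a single constant weight. Lemma 1, with a large fixed $k$, gives

$$\int_{\mathcal X'}\int|\bar f-f_s|\,dy\,dx\ge c_0,$$

where $c_0>0$ depends only on $s$ and $\mathcal X'$.

Let $X_h$ be the integral over $\mathcal X'\times\Re$ of the $h$th term of (2) multiplied by $\mathrm{sign}(\bar f-f_s)$. The $X_h$ are conditionally independent. They satisfy $|X_h|\le\int_{\mathcal X'}\pi_h$, and the squares of these bounds sum to at most $n^{-3}$. The event $d(f,f_s)\le c_0/2$ forces $\sum_h(X_h-\mathrm EX_h)\le-c_0/2$. By Hoeffding's inequality,

$$\Pi\{\psi>3r_0^{-2}\log n,\ d(f,f_s)\le c_0/2\}\le\exp(-c_0^2n^3/8).$$

Lemma 4 completes the proof. ∎
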